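# On Learning DNF with Few Negations per Term under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio showed that monotone $2^{O(\sqrt{\log n})}$-term DNF can be learned to constant error in polynomial time, from random examples, under constant-bounded product distributions. We prove the same for DNF in which every term may contain up to $k$ negated literals, for any constant $k$. By complementation, the case $k=1$ covers Horn formulae. More generally, when the number of terms and the inverse error $1/\epsilon$ are at most $2^{O(\sqrt{\log n})}$, our algorithm runs in time $n^{O((k+1)\log(1/\epsilon))}$. For each fixed $k\ge 2$ and small $\epsilon$, we show that statistical query algorithms need an exponent of this order under the uniform distribution, already for $1/\epsilon$ terms.

## 1 Introduction

A DNF formula is an OR of terms, each of which is an AND of literals. The problem of learning such formulae from random examples goes back to Valiant [18]. It is difficult even under the uniform distribution, and many of the positive results assume that the formula is monotone. This paper extends the largest known polynomial-time range for monotone DNF to formulae with a bounded number of negations in each term.

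### 1.1 Previous Work

Verbeurgt [19] learned arbitrary $t$-term DNF over $n$ variables to error $\epsilon$ from uniform examples in time $n^{O(\log(t/\epsilon))}$. Polynomial time is possible with membership queries [8], or when the examples come from a randomly perturbed product distribution [9]. Horn formulae are exactly learnable from membership and equivalence queries [1]. We allow neither queries nor perturbation.

In our setting Bshouty and Tamon [3] learned monotone DNF with nearly $\log^2 n$ terms, to constant error, in polynomial time. Servedio [17] raised the number of terms to $2^{O(\sqrt{\log n})}$. If each variable takes each value with probability at least $1/\beta$, his running time is polynomial in $n$ and

$$\Lambda=\Big(\beta t\log\frac{tn}{\epsilon}\Big)^{\beta^2\log(t/\epsilon)\log(1/\epsilon)}.$$

O'Donnell and Servedio [15] later learned monotone decision trees of polynomial size to constant error in polynomial time. Feldman [4] improved the bound for monotone DNF to $\tilde O(n\,(t\log(t/\epsilon))^{O(\log(t/\epsilon))})$ for constant $\beta$. This permits smaller $\epsilon$ in polynomial time, with the same number of terms. Foroughmand-Araabi and Goliaei [5] recently proved a superpolynomial statistical query lower bound for monotone DNF with $n^{o(1)}$ terms.

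These algorithms for monotone targets locate the influential variables through their correlation with the label. One negation per term is enough to defeat this test, as the formula $x_1\bar x_2\vee\bar x_1x_2$ shows. For worst-case formulae with one negation per term, the best earlier bound we know of is Verbeurgt's, which is superpolynomial whenever $t\to\infty$. Learning non-monotone DNF with a growing number of terms was left open in [17].

### 1.2 Our Results

A *$k$-negation DNF* is a DNF with at most $k$ negated literals in each term. There is no limit on the length of the terms or on how often a variable occurs, and every variable may occur with both signs.

Our main result (Theorem 1) is that $t$-term $k$-negation DNF can be learned from random examples, under any product distribution with parameter $\beta$, in time polynomial in

$$n^{1+\beta k\log(1/\epsilon)}\qquad\text{and}\qquad\Lambda .$$

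The bound still holds if an unknown set of variables has been complemented. The case $k=0$ is the main theorem of [17]. For constant $k\ge1$, $\beta$ and $\epsilon$, and $t=2^{O(\sqrt{\log n})}$, the time falls from $n^{O(\sqrt{\log n})}$ to $\mathrm{poly}(n)$. The results of [17] on constant-depth circuits extend in the same way (Theorem 2). Our gain is in the class of formulae: the number of terms is that of [17] and [4], and for $k=0$ and subconstant $\epsilon$ Feldman's bound remains the better one.

For statistical query algorithms, which include ours, neither $k$ nor $\log(1/\epsilon)$ can be removed from the exponent of $n$. For $k$ this follows from the known bound for parities [2]. For $\epsilon$ we prove a new lower bound of $n^{\Omega(\log(1/\epsilon))}$ for 2-negation DNF with $1/\epsilon$ terms under the uniform distribution, valid for small $\epsilon$ and $n\ge\log^2(1/\epsilon)$ (Theorem 3). Thus Feldman's bound has no statistical query analogue for $k\ge2$.

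Like [17], our algorithm finds a small set $J$ of variables and applies the low-degree method of Linial, Mansour and Nisan [12] within $J$. It builds $J$ in stages, as is done for juntas in [14]. The main point is that while $J$ is inadequate, some noticeable Fourier coefficient involves between one and $O(1+\beta k\log(1/\epsilon))$ variables outside $J$. Exhaustive search finds such a coefficient.

To prove this we start from an idea in Karpas's work on union-closed families [10], which correspond to $k=1$. He bounds the influence in one direction and compares it with the Fourier formula for total influence. His bound alone would lead to an exponent of order $k/\epsilon$. We reach $k\log(1/\epsilon)$ through a new inequality, Lemma 2, which can be viewed as a one-sided relative of the satisfiability coding lemma of Paturi, Pudlák and Zane [16].

Section 2 fixes notation and Section 3 proves the inequality. Section 4 gives the algorithm, and Section 5 gives the lower bound.

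## 2 Preliminaries

Boolean functions take values in $\{0,1\}$. We identify $x\in\{0,1\}^n$ with the set $\{i:x_i=1\}\subseteq[n]$, and write $x+i$ and $x-i$ for adding and removing an element. The logarithm $\log$ has base 2. We assume $n,t\ge2$ and $0<\epsilon\le1/2$.

A function has *negation width* at most $k$ if, after some of its variables are complemented, it is computed by a $k$-negation DNF of any size.

A product distribution $D$ with $\mu_i=\Pr[x_i=1]$ is *$\beta$-bounded* if $1/\beta\le\mu_i\le1-1/\beta$ for all $i$. Thus $\beta\ge2$, and $\beta=2$ gives the uniform distribution. *Constant-bounded* means that $\beta$ is a constant. Until Section 5, all probabilities refer to a $\beta$-bounded $D$.

Let $f_{i,b}$ be $f$ with $x_i$ set to $b$. The positive and negative influences of $x_i$ are

$$I_i^+=\Pr[f_{i,0}=0,\ f_{i,1}=1],\qquad I_i^-=\Pr[f_{i,0}=1,\ f_{i,1}=0],$$

and its influence is $I_i=I_i^++I_i^-$.

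We use Hoeffding's inequality and Harris's inequality [7]. The latter says that under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities.

### 2.1 The Learning Model

The learner receives independent examples $(x,f(x))$ with $x\sim D$. With probability at least $1-\delta$ it must output an efficiently evaluable Boolean $h$ with $\Pr[h\ne f]\le\epsilon$. It knows $\beta$ and the parameters of the target class, but it does not know the $\mu_i$.

A *statistical query* algorithm [11] sees no examples. It submits functions $\Psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and receives arbitrary values within a tolerance $\tau$ of $E[\Psi(x,f(x))]$. If it makes at most $q$ queries, we call $q/\tau^2$ its *cost*.

### 2.2 The Fourier Basis

Let $\sigma_i=\sqrt{\mu_i(1-\mu_i)}$ and $\phi_A(x)=\prod_{i\in A}(x_i-\mu_i)/\sigma_i$. These functions form an orthonormal basis for the inner product $\langle f,g\rangle=E[fg]$ (see [6]). We write $\hat f(A)=\langle f,\phi_A\rangle$. The part of the expansion of $f$ involving $x_i$ is $\sigma_i\phi_{\{i\}}(f_{i,1}-f_{i,0})$, so for Boolean $f$

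$$\hat f(\{i\})=\sigma_i(I_i^+-I_i^-),\qquad \sum_{A\ni i}\hat f(A)^2=\sigma_i^2I_i. \tag{1}$$

For $J\subseteq[n]$ we define

$$V(J)=\sum_{A\not\subseteq J}\hat f(A)^2=E\big[\mathrm{Var}(f\mid x_J)\big]. \tag{2}$$

## 3 Some Lemmas on Formulae with Few Negations

Let $Z=f^{-1}(0)$. For $y\subseteq[n]$, let $\mathrm{Min}(y)$ be the family of minimal members of $\{x\in Z:x\supseteq y\}$. These families satisfy a Kraft inequality.

**Lemma 1.** *If $f$ is a $k$-negation DNF with $k\ge1$, then for every $y$,*
$$\sum_{x\in\mathrm{Min}(y)}k^{-|x\setminus y|}\le1 .$$

*Proof.* We use downward induction on $|y|$. If $y\in Z$, then $\mathrm{Min}(y)=\{y\}$. Otherwise $y$ satisfies some term. Let $Q$ be the set of variables negated in that term, so that $|Q|\le k$ and $Q\cap y=\emptyset$.

Each $x\in\mathrm{Min}(y)$ satisfies the unnegated literals of the term but falsifies the term. It therefore contains some $i\in Q$, and then $x\in\mathrm{Min}(y+i)$. By induction the sum is at most $|Q|/k\le1$. If $y=[n]\notin Z$, both $Q$ and $\mathrm{Min}(y)$ are empty. ∎

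The next lemma is our main tool. For $k=1$ and the uniform distribution, Karpas [10, Conjecture 6.1] proposed a bound of order $\gamma\log(1/\gamma)$ on $\sum_i I_i^-$ alone, for $\gamma\le 1/2$. We do not prove that statement. For learning we can afford to subtract a multiple of the positive influence.

**Lemma 2.** *Let $f$ be a $k$-negation DNF and let $\gamma=\Pr[f=0]$. With the convention $0\ln(1/0)=0$,*
$$\sum_i\mu_i\,(3I_i^--2I_i^+)\le4\beta k\,\gamma\ln(1/\gamma).$$

*Proof.* If $k=0$ or $\gamma=0$, every $I_i^-$ vanishes and the claim is immediate. Otherwise let $\lambda=1/(\beta k)\le1/2$. Adding an element to a set multiplies its probability by at most $\beta$, so

$$D(x)\lambda^{|x\setminus y|}\le D(y)k^{-|x\setminus y|}\qquad\text{whenever }y\subseteq x. \tag{3}$$

For $x\in Z$ define
$$\Phi(x)=\sum_{y:\ x\in\mathrm{Min}(y)}\lambda^{|x\setminus y|}.$$
By (3) and Lemma 1, $\sum_{x\in Z}D(x)\Phi(x)\le\sum_yD(y)=1$. Jensen's inequality, applied to $D$ conditioned on $Z$, gives

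$$\sum_{x\in Z}D(x)\ln\Phi(x)\le\gamma\ln(1/\gamma). \tag{4}$$

We next bound $\Phi(x)$ from below. A *block* of $x\in Z$ is a minimal nonempty $C\subseteq x$ with $x\setminus C\in Z$. For $R\subseteq x$, we have $x\in\mathrm{Min}(x\setminus R)$ exactly when $R$ contains no block. Let $P(x)=\{i\in x:x-i\notin Z\}$, and let $\mathcal B(x)$ be the family of blocks of size at least two. Each element of $x\setminus P(x)$ is a block by itself, so every member of $\mathcal B(x)$ lies in $P(x)$.

Form $R\subseteq P(x)$ by including each element independently with probability $p=\lambda/(1+\lambda)$. By Harris's inequality,

$$\Phi(x)=(1+\lambda)^{|P(x)|}\Pr[R\text{ contains no block}]\ge(1+\lambda)^{|P(x)|}\prod_{C\in\mathcal B(x)}\big(1-p^{|C|}\big).$$

We have $\ln(1+\lambda)\ge3\lambda/4$, and for $j\ge1$,
$$-\ln(1-p^j)\le\frac{p^j}{1-p^j}=\frac{\lambda^j}{(1+\lambda)^j-\lambda^j}\le\lambda^j .$$
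Consequently

$$\ln\Phi(x)\ge\frac{3\lambda}4|P(x)|-\sum_{C\in\mathcal B(x)}\lambda^{|C|}. \tag{5}$$

It remains to average the two terms of (5). The definition of $I_i^-$ gives

$$\sum_{x\in Z}D(x)|P(x)|=\sum_i\mu_iI_i^-. \tag{6}$$

For the second term, take $x\in Z$, $C\in\mathcal B(x)$ and $i\in C$, and put $u=(x\setminus C)+i$. Then $u-i\in Z$. The minimality of $C$ implies both $u\notin Z$ and $x\in\mathrm{Min}(u)$. The triple $(i,u,x)$ determines $C$, and $|x\setminus u|=|C|-1$. By (3) and Lemma 1,

$$\sum_{x\in Z}D(x)\sum_{C\in\mathcal B(x)}|C|\lambda^{|C|}
\le\lambda\sum_i\ \sum_{\substack{u\ni i\\ u\notin Z,\ u-i\in Z}}D(u)\sum_{x\in\mathrm{Min}(u)}k^{-|x\setminus u|}
\le\lambda\sum_i\mu_iI_i^+ . \tag{7}$$

Every block in (7) has $|C|\ge2$, so (4)–(7) yield
$$\frac{3\lambda}4\sum_i\mu_iI_i^--\frac\lambda2\sum_i\mu_iI_i^+\le\gamma\ln(1/\gamma).$$
Multiplying by $4/\lambda$ completes the proof. ∎

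Applying Lemma 2 to restrictions of $f$ gives the form used by the algorithm.

**Lemma 3.** *Let $f$ have negation width at most $k$, let $J\subseteq[n]$, and suppose $V=V(J)>0$. Then*
$$\sum_A|A\setminus J|\,\hat f(A)^2\le8\beta k\,V\ln(e/V)+5\sqrt\beta\sum_{i\notin J}|\hat f(\{i\})|.$$

*Proof.* Complementing $x_i$ and replacing $\mu_i$ by $1-\mu_i$ changes only the signs of Fourier coefficients. We may therefore assume that $f$ is a $k$-negation DNF.

For an assignment $z$ to $J$, the restriction $f_z$ is again a $k$-negation DNF. Let $\gamma_z=\Pr[f_z=0]$ and $v_z=\gamma_z(1-\gamma_z)$. By (2), $E_z[v_z]=V$. For $0<\gamma<1$ and $v=\gamma(1-\gamma)$, the inequality $\ln(1/\gamma)\le(1-\gamma)/\gamma$ gives
$$\gamma\ln(1/\gamma)=v\ln(1/\gamma)+\gamma^2\ln(1/\gamma)\le v\ln(e/v).$$
Both sides tend to zero at the endpoints. Since $v\ln(e/v)$ is concave, $E_z[\gamma_z\ln(1/\gamma_z)]\le V\ln(e/V)$.

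For $i\notin J$, the quantities $I_i^\pm(f)$ are the averages of $I_i^\pm(f_z)$. Averaging Lemma 2 over $z$, and using the identity $I_i=2(3I_i^--2I_i^+)+5(I_i^+-I_i^-)$, we get
$$\sum_{i\notin J}\mu_iI_i\le8\beta kV\ln(e/V)+5\sum_{i\notin J}\mu_i(I_i^+-I_i^-).$$
The lemma now follows from (1), because $\sigma_i^2\le\mu_i$ and $\mu_i/\sigma_i\le\sqrt\beta$. ∎

## 4 Learning under Product Distributions

Throughout this section $f$ has negation width at most $k$. We set

$$\eta=\epsilon/8,\qquad d=1+\lceil16\beta k\ln(e/\eta)\rceil,$$

and let $c\ge1$ be an integer such that

$$\sum_{|A|>c}\hat f(A)^2\le\eta/4. \tag{8}$$

Sections 4.3 and 4.4 supply values of $c$.

### 4.1 Finding New Relevant Variables

When the set of variables found so far is $J$, the algorithm examines the following family of sets at the following precision:

$$\mathcal A_J=\{A\subseteq[n]:|A|\le c,\ |A\setminus J|\le d\},\qquad\theta_J=\frac{\eta}{15\beta|\mathcal A_J|}.$$

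For every $J$ we have $\theta_J\ge\theta_*$, where $\theta_*=\eta/(15\beta(n+1)^c)$.

**Lemma 4.** *If $|\hat f(A)|\le3\theta_J$ for all $A\in\mathcal A_J$ with $A\not\subseteq J$, then $V(J)\le\eta$.*

*Proof.* The absolute values of these coefficients sum to at most $\eta/(5\beta)$, so their squares sum to at most $\eta/10$. They include $\hat f(\{i\})$ for every $i\notin J$. Hence the last term in Lemma 3 is at most $\eta$.

Suppose that $V=V(J)>\eta$. A set with $1\le|A\setminus J|\le d$ either belongs to $\mathcal A_J$ or has size greater than $c$. The squared coefficients of such sets therefore total at most $\eta/10+\eta/4<V/2$. Those of the sets with $|A\setminus J|\ge d+1$ must total more than $V/2$, and Lemma 3 gives
$$(d+1)V/2<8\beta kV\ln(e/\eta)+V.$$
This contradicts the choice of $d$. ∎

Since the $\mu_i$ are unknown, we work with estimates $\mu_i'$, as in [6, 17]. Let $\phi'_A$ be the basis functions defined by these estimates.

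**Lemma 5.** *Given $0<\theta,\delta'<1$ and a family $\mathcal A$ of sets of size at most $c$, one can compute from random examples numbers $\mu'_i$ and $\alpha_A\in[-1,1]$ such that, with probability at least $1-\delta'$,*
$$\|\phi'_A-\phi_A\|_\infty\le\theta/2\quad\text{and}\quad|\alpha_A-\hat f(A)|\le\theta\qquad\text{for all }A\in\mathcal A.$$
*The time is $\mathrm{poly}(n,|\mathcal A|,\beta^c,1/\theta,\log(1/\delta'))$.*

*Proof.* Each factor of $\phi_A(x)$ is $\sqrt{(1-\mu_i)/\mu_i}$ or $-\sqrt{\mu_i/(1-\mu_i)}$. On $[1/\beta,1-1/\beta]$ these functions of $\mu_i$ are bounded by $\sqrt\beta$ in absolute value and are $\beta^2$-Lipschitz. For the first bound it thus suffices to estimate every $\mu_i$ within $\theta/(2c\beta^{c+2})$ and clip the estimate to this interval.

Using fresh examples, estimate each $E[f\phi'_A]$ within $\theta/2$ and clip the result to $[-1,1]$. Since $|\hat f(A)|\le1$, this gives the second bound. All sampled quantities are bounded by $\beta^c$, so Hoeffding's inequality gives the stated time. ∎

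### 4.2 The Algorithm

Let $r$ be an upper bound on the number of variables with $I_i\ge\theta_*^2$. Algorithm `LearnFewNegations` starts with $J=\emptyset$ and proceeds as follows.

1. If $|J|>r$, report failure. Otherwise apply Lemma 5 to $\mathcal A_J$, with $\theta=\theta_J$ and $\delta'=\delta/(n+1)$.
2. If some $A\in\mathcal A_J$ with $A\not\subseteq J$ has $|\alpha_A|\ge2\theta_J$, replace $J$ by $J\cup A$ and return to step 1.
3. Otherwise let $g'=\sum_{A\subseteq J,\,|A|\le c}\alpha_A\phi'_A$, and output the indicator $h$ of the event $g'\ge1/2$.

**Lemma 6.** *With probability at least $1-\delta$, the algorithm outputs a hypothesis of error at most $\epsilon$. Its running time is polynomial in $n^d$, $(\beta(r+1))^c$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Each return to step 1 enlarges $J$, so there are at most $n+1$ rounds. With probability at least $1-\delta$ the conclusion of Lemma 5 holds in all of them. Assume that it does.

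A set $A$ added in step 2 has $|\hat f(A)|\ge\theta_J\ge\theta_*$. By (1), each of its variables has influence at least $\theta_*^2$. Thus $|J|\le r$ throughout, and failure is never reported. Every executed round has $|\mathcal A_J|\le(n+1)^d(r+1)^c$, which gives the time bound.

At step 3, Lemma 4 shows that $V(J)\le\eta$. Let $g=\sum_{A\subseteq J,\,|A|\le c}\alpha_A\phi_A$. By Parseval's identity and (8),
$$E[(f-g)^2]\le V(J)+\eta/4+|\mathcal A_J|\theta_J^2\le3\eta/2.$$
Also $\|g-g'\|_\infty\le|\mathcal A_J|\theta_J/2<1/20$. Whenever $h(x)\neq f(x)$, we therefore have $(f(x)-g(x))^2\ge(9/20)^2>1/5$. By Markov's inequality the error is at most $15\eta/2<\epsilon$. ∎

### 4.3 Learning $2^{O(\sqrt{\log n})}$-term DNF with Few Negations

Suppose that $f$ has a $t$-term DNF. This need not be the formula that witnesses its negation width. We obtain $c$ and $r$ by discarding long terms at two different lengths, following [19, 17]. We need the product distribution version of Mansour's tail bound [13].

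**Lemma 7** ([17, Lemma 6]). *If $F$ is a DNF whose terms have at most $w$ literals, then for $0<\xi<1$,*
$$\sum_{|A|>16\beta w\log(4/\xi)}\hat F(A)^2\le\xi/2 .$$

The statement in [17] is for $\pm1$-valued functions. Passing to $\{0,1\}$ values only decreases the sum.

Let $w=\lceil\beta\ln(16t/\eta)\rceil$, and obtain $F$ from $f$ by deleting the terms with more than $w$ literals. Each deleted term is satisfied with probability at most $e^{-w/\beta}$, so $E[(f-F)^2]\le\eta/16$. Put
$$c=\lceil16\beta w\log(32/\eta)\rceil=O\big(\beta^2\log(t/\epsilon)\log(1/\epsilon)\big).$$
Lemma 7 gives $\sum_{|A|>c}\hat F(A)^2\le\eta/16$, and (8) follows from the triangle inequality.

Next let $w'=\lceil\beta\ln(2t/\theta_*^2)\rceil$. If flipping $x_i$ changes $f$, then some term containing this variable has all its other literals satisfied. A variable that occurs only in terms longer than $w'$ therefore has influence at most $te^{-w'/\beta}<\theta_*^2$. We may thus take
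$$r=tw'=O\big(\beta tc\log(\beta tn/\epsilon)\big)\le\big(\beta t\log(tn/\epsilon)\big)^{O(1)}.$$
Substituting $c$, $d$ and $r$ into Lemma 6 proves our main theorem.

**Theorem 1.** *Under any $\beta$-bounded product distribution, `LearnFewNegations` learns $t$-term DNF of negation width at most $k$ from random examples, to error $\epsilon$ with confidence $1-\delta$, in time polynomial in*
$$n^{1+\beta k\log(1/\epsilon)},\qquad\Big(\beta t\log\frac{tn}\epsilon\Big)^{\beta^2\log(t/\epsilon)\log(1/\epsilon)},\qquad\log(1/\delta).$$

If $\beta$ is constant and $t,1/\epsilon\le2^{O(\sqrt{\log n})}$, the middle quantity is $n^{O(\log(1/\epsilon))}$.

**Corollary 1.** *Under any constant-bounded product distribution, for $t,1/\epsilon\le2^{O(\sqrt{\log n})}$, the class of $t$-term $k$-negation DNF is learnable from random examples in time $n^{O((k+1)\log(1/\epsilon))}\,\mathrm{poly}(\log(1/\delta))$. For constant $k$ and $\epsilon$ this is polynomial time.*

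A Horn formula is a CNF with at most one unnegated literal per clause, so its complement is a 1-negation DNF. Corollary 1 therefore applies to Horn formulae with $2^{O(\sqrt{\log n})}$ clauses.

### 4.4 Learning Small Constant-Depth Circuits of Low Negation Width

By [17, Lemma 7], a function computed by an unbounded fan-in AND/OR circuit over literals, of depth $\Delta$ and size $M$, satisfies
$$\sum_{|A|>c}\hat f(A)^2\le2M\,2^{-c^{1/\Delta}/(8\beta)}.$$
Thus (8) holds with $c=\lceil(8\beta\log(8M/\eta))^\Delta\rceil$. In Lemma 6 we can take $r$ to be a bound on the number of relevant variables.

**Theorem 2.** *Fix $\Delta\ge1$. Under any $\beta$-bounded product distribution, functions of negation width at most $k$ that depend on at most $r$ variables and have circuits of depth $\Delta$ and size $M$ are learnable from random examples in time polynomial in $n^{1+\beta k\log(1/\epsilon)}$, $(\beta r)^{(\beta\log(M/\epsilon))^\Delta}$ and $\log(1/\delta)$.*

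**Corollary 2.** *For constant $\Delta,k,\beta,\epsilon$ and $M,r\le2^{O((\log n)^{1/(\Delta+1)})}$, this class is learnable in polynomial time.*

## 5 A Lower Bound for Two Negations per Term

In this section the distribution is uniform, and we write $\chi_A=\prod_{i\in A}(2x_i-1)$ for $\phi_A$. Subsets of the cube are identified with their indicator functions. A nonempty set $Z$ is *$s$-wise uniform* if $\hat Z(A)=0$ whenever $1\le|A|\le s$.

### 5.1 A Formula with No Low-Degree Correlations

**Lemma 8.** *There is a constant $\kappa>0$ such that, for every sufficiently large even $m$, some 2-negation DNF on $m$ variables with at most $2^m$ terms has a zero set $Z$ that is $\lfloor\kappa m\rfloor$-wise uniform and satisfies $1\le|Z|\le2^{m-1}$.*

*Proof.* We will choose $\kappa\le0.03$ in Step 3. Let $s=\lfloor\kappa m\rfloor$ and $b=\sum_{j\le s}\binom mj$. Then $2^s\le b\le2^{H(\kappa)m}$, where $H$ is the binary entropy. Write $F\equiv F'$ if $\hat F(A)=\hat F'(A)$ whenever $1\le|A|\le s$.

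Let $W=\{x:|x|\le m/10\}$, so that $|W|\le2^{0.47m}$. The set $Z$ will consist of $W$ and a short list of subcubes that cancel its low-degree coefficients.

Divide the coordinates into $m/2$ pairs. Call a subcube *thin* if it leaves at most one coordinate of each pair free. Its *pattern* on a pair is then of one of two kinds: a vertex $00,01,10,11$, or an edge $0{*},1{*},{*}0,{*}1$. The four patterns of either kind sum to a constant function.

*Step 1: replacing $W$ by a signed sum of thin subcubes.* Put $e_B=\prod_{i\in B}(1-x_i)$. If $|S|>s$ and $v$ does not depend on the coordinates in $S$, then $\chi_Sv\equiv0$. Expand the indicator of each point of $W$ using $x_i=(1-x_i)+\chi_{\{i\}}$. This gives
$$W\equiv\sum_{|S|\le s}M_S\,\chi_S\,e_{[m]\setminus S},$$
where $M_S$ counts the members of $W$ that contain $S$.

Write each $M_S$ as a sum of at most $m$ powers $2^j$, with $j\le0.47m\le m/2-s$. For each such power choose a set $B$ of $j$ coordinates, outside $S$ and from distinct pairs. Since $2(1-x_i)=1-\chi_{\{i\}}$,
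$$2^j\chi_S\,e_{[m]\setminus S}\equiv\sum_{T\subseteq B,\ |S\cup T|\le s}(-1)^{|T|}\chi_{S\cup T}\,e_{[m]\setminus(S\cup B)}.$$
There are at most $b$ summands. Each is a signed sum of at most $2^s\le b$ subcubes whose free coordinates are $B\setminus T$. Hence $W$ is equivalent to a sum of at most $mb^3$ thin subcubes with signs $\pm1$.

*Step 2: cancelling a subcube.* Let $a\ge2$ be an absolute constant, also chosen in Step 3. Given a thin subcube $Y$ and an integer $\ell$, make the following independent choices for every pair $p$:

- a uniformly random linear map $G_p:\mathbb F_2^\ell\to\mathbb F_2^a$;
- a map $\psi_p$ from $\mathbb F_2^a$ to the four patterns of the kind that $Y$ has on $p$, chosen uniformly among the maps that take each value equally often and send $0$ to the pattern of $Y$.

For $u\in\mathbb F_2^\ell$, let $Y^u$ be the thin subcube with pattern $\psi_p(G_pu)$ on each pair $p$. Then $Y^0=Y$. Call the choices *valid* if any $s$ of the maps $G_p$ are jointly surjective. They fail to be valid with probability at most $\binom{m/2}{s}2^{as-\ell}\le b^{a+1}2^{-\ell}$.

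Fix valid choices and a set $A$ with $1\le|A|\le s$. The coefficient $\widehat{Y^u}(A)$ is a product over the pairs. The factors from pairs disjoint from $A$ do not depend on $u$. For uniform $u$, the remaining factors are independent and have mean zero. Thus $\sum_uY^u\equiv0$, that is,

$$-Y\equiv\sum_{u\ne0}Y^u. \tag{9}$$

Valid choices exist with $b^{a+1}<2^\ell\le2b^{a+1}$. Applying (9) to the negative summands from Step 1, we obtain
$$W\equiv Y_1+\dots+Y_N,\qquad N\le2mb^{a+4},$$
with every $Y_j$ thin. Here $N\ge1$ because $W\not\equiv0$.

Now take a new $\ell$ with $2Nb^{a+1}\le2^\ell<4Nb^{a+1}$, and make independent random choices for $Y_1,\dots,Y_N$. Let $\mathcal Y$ be the list of all $Y_j^u$ with $u\ne0$. Its length $L$ is at most $16m^2b^{3a+9}$. With probability at least $1/2$ all the choices are valid, and then

$$W+\sum_{Y\in\mathcal Y}Y\equiv0. \tag{10}$$

*Step 3: general position.* In this step we do not condition on validity. Fix at most nine distinct positions in the list. The tuples of their patterns on different pairs are independent.

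On a single pair, the values $G_pu$ belonging to the same $Y_j$ are distinct and nonzero, except with total probability at most $45\cdot2^{-a}$. Given this, their patterns are drawn without replacement from a pool in which each of the four patterns occurs $2^{a-2}$ or $2^{a-2}-1$ times. Different $j$ are independent. We can therefore fix $a$, independently of $m$, $\kappa$ and $\ell$, so that on every pair the patterns are within total variation distance $4^{-10}$ of independent uniform patterns of their kinds.

We require three properties.

- **(a)** Every entry of $\mathcal Y$ fixes more than $m/10$ coordinates to 1.
- **(b)** For every ordered choice of between two and eight entries, some coordinate is fixed to 0 by the first and to 1 by all the others.
- **(c)** For every nine entries, at most $m/10$ coordinates are fixed to 0 by none of them.

A uniform pattern of either kind fixes a given coordinate to a given value with probability at least $1/4$. The expected count in (a) is therefore at least $0.24m$. In (b), each pair supplies a suitable coordinate with probability at least $4^{-8}-4^{-10}$. The expected count in (c) is at most $((3/4)^9+4^{-10})m<0.08m$.

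By Hoeffding's inequality over the pairs, each individual requirement fails with probability at most $e^{-\zeta m}$, for an absolute constant $0<\zeta<1$. There are at most $9L^9$ requirements. Choose $\kappa$ so small that $L^9\le e^{\zeta m/2}$ for large $m$. Then (a), (b), (c) and (10) hold simultaneously for some outcome, which we fix.

Let $Z$ be the union of $W$ and the entries of $\mathcal Y$. This union is disjoint by (a) and (b), so (10) says that $Z$ is $s$-wise uniform. Also $|Z|\le(L+1)2^{m/2}\le2^{m-1}$ for large $m$.

*Step 4: the formula.* Let $y\notin Z$. Then $|y|>m/10$, so no member of $W$ contains $y$. Say that an entry of $\mathcal Y$ *covers* $y$ if one of its points contains $y$. The string $y$ is zero on every coordinate that a covering entry fixes to 0. By (c), at most eight entries cover $y$.

We claim that there is a set $Q$ of at most two coordinates, disjoint from $y$, such that every covering entry fixes a member of $Q$ to 1.

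- If no entry covers $y$, take $Q=\emptyset$.
- If exactly one does, then $y$ is not a point of that entry, so the entry fixes some coordinate outside $y$ to 1. Take that coordinate.
- If several do, use (b) twice. Take a coordinate fixed to 0 by the first and to 1 by all the others, and a coordinate fixed to 0 by the second and to 1 by the first. Both lie outside $y$.

The term $\bigwedge_{i\in y}x_i\wedge\bigwedge_{i\in Q}\bar x_i$ accepts $y$ and accepts no point of $Z$. The OR of these terms over all $y\notin Z$ is the required formula. ∎

### 5.2 The Statistical Query Bound

We hide this formula among $n$ variables and use the standard second-moment argument for statistical queries (compare [2, 5]).

**Lemma 9.** *Let $Z\subseteq\{0,1\}^m$ be $s$-wise uniform with density $\gamma\le1/2$, let $m\le n$, and put $\rho=(m/n)^{s+1}$. For an injection $\pi:[m]\to[n]$, define $f_\pi(x)=1-Z(x_{\pi(1)},\dots,x_{\pi(m)})$. If an algorithm making $q$ statistical queries of tolerance $\tau$ learns every $f_\pi$ to error $\gamma/4$ with probability at least $2/3$, then*
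$$\rho\,\big(4q/\tau^2+16/\gamma^2\big)\ge2/3.$$

*Proof.* Let $g_\pi=f_\pi-(1-\gamma)$. Then $|g_\pi|\le1$, and the spectrum of $g_\pi$ is supported on subsets of $\pi([m])$ of size greater than $s$. For uniformly random $\pi$, a given set of such a size lies in $\pi([m])$ with probability at most $\rho$. By Cauchy–Schwarz, every function $v$ satisfies

$$E_\pi\big[\langle g_\pi,v\rangle^2\big]\le\rho\,E[v^2]. \tag{11}$$

For a query $\Psi$, put $v(x)=\Psi(x,1)-\Psi(x,0)$. The true value of the query is
$$E[\Psi(x,0)]+(1-\gamma)E[v]+\langle g_\pi,v\rangle .$$
Fix the algorithm's coins, and answer up to $q$ queries with the sum of the first two terms. The resulting queries and hypothesis $h$ do not depend on $\pi$. (If this run gives no output, let $h=0$.) By (11), the probability that some answer is illegal for $f_\pi$ is at most $4q\rho/\tau^2$.

If $h$ has error at most $\gamma/4$, then $\langle g_\pi,h\rangle\ge\gamma(1-\gamma)-\gamma/4\ge\gamma/4$. By (11), this has probability at most $16\rho/\gamma^2$. Against an oracle that gives the above answers whenever they are legal, the average success probability is at most the sum of these two bounds. ∎

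Let $\epsilon$ be small and $n\ge\log^2(1/\epsilon)$. Take the largest even $m$ with $2^{m+2}\le1/\epsilon$, and the set $Z$ from Lemma 8. Then $\gamma\ge2^{-m}\ge4\epsilon$. Since $m\le\sqrt n$, we have $\rho\le n^{-\kappa m/2}\le m^{-\kappa m}$, so $16\rho/\gamma^2\le1/3$ once $m$ is large. Lemma 9 gives $q/\tau^2\ge n^{\kappa m/2}/12$, which proves the following.

**Theorem 3.** *There is a constant $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $n\ge\log^2(1/\epsilon)$. Every statistical query algorithm that learns 2-negation DNF with at most $1/\epsilon$ terms under the uniform distribution, to error $\epsilon$ with probability at least $2/3$, has cost $n^{\Omega(\log(1/\epsilon))}$.*

`LearnFewNegations` uses its examples only to estimate the expectations in Lemma 5. After rescaling, these are statistical queries, and their cost obeys the bound of Theorem 1.

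**Corollary 3.** *Fix $k\ge2$. For large $n$, $\epsilon\le\epsilon_0$ and $1/\epsilon\le t\le2^{O(\sqrt{\log n})}$, the optimal statistical query cost of learning $t$-term $k$-negation DNF under the uniform distribution is $n^{\Theta(\log(1/\epsilon))}$.*

Parity on $k$ variables is a $k$-negation DNF with $2^{k-1}$ terms, and its zero set is $(k-1)$-wise uniform. At error $1/8$, Lemma 9 gives cost at least $(n/k)^k/6-16$, in line with [2]. The requirement in Corollary 1 that $k$ be constant for polynomial time is therefore also necessary for statistical query algorithms.

## 6 Open Questions

In the range of Corollary 3, the optimal exponent of $n$ is constant for monotone DNF and is $\Theta(\log(1/\epsilon))$ for each fixed $k\ge2$. We do not know what happens for Horn formulae. Their solution sets are closed under intersection, so a first question is whether an intersection-closed family other than the whole cube can be $s$-wise uniform for arbitrarily large $s$.

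When $k$ and $1/\epsilon$ both grow, our bounds leave a gap between the exponents $k+\log(1/\epsilon)$ and $k\log(1/\epsilon)$. It also remains open whether $2^{\omega(\sqrt{\log n})}$ terms can be handled in polynomial time, even for $k=0$.
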